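# Uniform consistency of graph-based Bayesian semi-supervised learning down to the percolation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian semi-supervised learning on $\varepsilon$-graphs built from $n$ random inputs on an $m$-dimensional manifold. We show that the graph need not be connected for its posterior to have the correct continuum limit. If the graph Laplacian is restricted to the largest component and divided by an explicit data-driven constant, consistency holds as soon as the mean degree exceeds the percolation threshold, so that $O(n)$ edges suffice. The posteriors converge in the uniform norm, for pointwise labels, and for every prior exponent $s>m$. Below the percolation threshold the conclusion fails.

## 1 Introduction

This paper asks how sparse a graph can be, and how rough a prior, if graph-based Bayesian learning is to remain consistent. The method has two ingredients: a Gaussian prior whose covariance is a negative power of a shifted graph Laplacian, and a likelihood that involves a few labels. Consistency means that, as unlabeled inputs accumulate, the posterior approaches the one that would be used if the manifold carrying the inputs were known.

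García Trillos, Kaplan, Samakhoana and Sanz-Alonso (2017), cited below as GKSS, proved consistency for truncated priors extended to the manifold by nearest neighbors. We improve their theorem in four ways.

i) Their mean degree must grow faster than $\log n$. Here it may be any constant above the percolation threshold, or diverge at any speed compatible with $\varepsilon\to0$.

ii) Their condition $s>2m$ becomes $s>m$, which is necessary for the continuum prior to be supported on $L^2$.

iii) Weak convergence over $L^2$ becomes convergence in every finite-order Wasserstein distance over the uniform norm.

iv) Labels may be point values as well as local averages.

### 1.1 Problem Description

Of $n$ inputs on an unknown manifold $\mathcal M\subset\mathbb R^d$, a fixed number $p$ carry labels. Inputs at distance at most $\varepsilon_n$ are joined by an edge. When $n\varepsilon_n^m$ stays bounded, the usual construction meets three obstacles.

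First, the graph has order $n$ components, and each contributes a zero eigenvalue. We keep only the largest component.

Second, the graph Laplacian no longer approximates the Laplace–Beltrami operator by local averaging. It homogenizes to a multiple of that operator, with a factor given only by a limiting variational formula. We estimate this factor from the data, using the fact that the ambient coordinate functions have total Dirichlet energy $m$ on every $m$-dimensional submanifold of unit volume.

Third, the largest component has holes and dangling ends. Uniform convergence requires control of the prior at these vertices too, at all retained frequencies. We obtain it from a maximum principle.

### 1.2 Literature

#### 1.2.1 Graph-Based Bayesian Learning

Continuum limits of graph posteriors were established by García Trillos and Sanz-Alonso (2018). GKSS introduced truncated priors and interpolation, and also proved uniform spectral gaps for sampling algorithms. Dunlop et al. (2020) studied large data and zero noise limits, and Weihs and Thorpe (2023) the related variational problem with pointwise constraints. Sanz-Alonso and Yang (2022a,b) obtained rates for graph Matérn fields and posterior contraction rates. These consistency results concern graphs above the connectivity scale $n\varepsilon_n^m\asymp\log n$.

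#### 1.2.2 Uniform Estimates for Graph Laplacians

GKSS used local averages because uniform convergence of graph eigenvectors was not available. It was later proved, well above the connectivity scale, by Dunson et al. (2021) and Calder et al. (2022). Near the connectivity scale, Mercer and van Gennip (2026) prove Sobolev inequalities and Gupta et al. (2026) prove heat kernel bounds.

#### 1.2.3 Percolation and Homogenization

The closest work on sparse graphs is by Armstrong and Venkatraman (2023a,b). For Poisson clouds of any fixed supercritical intensity in Euclidean domains, they prove quantitative homogenization and rates for Dirichlet eigenpairs, including interior pointwise bounds. They remark that an extension to manifolds should need no fundamentally new ideas. Braides and Caroccia (2022) homogenize the Dirichlet energy on planar Poisson clouds, and Dubin et al. (2026) study graph distances in the giant component on manifolds. None of these works treats posteriors.

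Our proofs borrow several ideas. The local percolation estimate is from Penrose and Pisztora (1996). The subadditive cell formula goes back to Dal Maso and Modica (1986). Coarse-graining with a small loss of integrability follows Armstrong and Dario (2018). The choice of scale in Lemma 16 is an elementary form of the ideas behind Dorronsoro (1985) and the multiscale Poincaré inequality of Armstrong et al. (2019). The level set iteration is that of Stampacchia (1965), and the passage from energies to spectra is as in Kuwae and Shioya (2003).

### 1.3 Paper Organization and Main Contributions

Section 2 describes the setting and Section 3 states the results. The proofs are in the appendices.

The main contribution is Theorem 2, which gives uniform consistency of the calibrated posterior throughout the supercritical regime. Theorem 6 shows that the threshold cannot be lowered. Convergence of each fixed eigenpair is an intermediate step, and is to be expected from the Euclidean theory. Theorem 2 also requires the calibration and a uniform bound on the whole tail of the prior.

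## 2 Setting

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected submanifold without boundary, of dimension $m\ge2$ and unit volume. Let $\gamma$ be its volume measure, let $x_1,x_2,\dots$ be i.i.d. with law $\gamma$, and put $\mathcal M_n=\{x_1,\dots,x_n\}$. We write $(\lambda_i,\psi_i)$ for orthonormal eigenpairs of $-\Delta_{\mathcal M}$, in nondecreasing order.

### 2.1 Continuum Learning Setting

Fix $\alpha>0$ and $s>m$. The prior $\pi=N(0,(\alpha I-\Delta_{\mathcal M})^{-s/2})$ is the law of

$$U=\sum_{i\ge1}(\alpha+\lambda_i)^{-s/4}\xi_i\psi_i,\qquad \xi_i\ \text{i.i.d. }N(0,1).$$

Its draws are continuous (see Appendix D, Step 3).

The forward map is $\mathcal F=e^{t\Delta_{\mathcal M}}$ for a fixed $t\ge0$. The observation map $\mathcal O$ is one of the following, for $1\le j\le p$.

- *Point values:* $[\mathcal Ow]_j=w(x_j)$.
- *Local averages:* $[\mathcal Ow]_j$ is the $\gamma$-average of $w$ over a Euclidean ball centered at $x_j$. The radius is fixed, and small enough that the boundary spheres are $\gamma$-null.

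The labels $y$ enter through a continuous function $\phi^y:\mathbb R^p\to\mathbb R$ with $\phi^y(v)\ge-C(1+|v|)$. This includes Gaussian, probit and logistic noise. With $\mathcal G=\mathcal O\circ\mathcal F$, the posterior is

$$\mu(du)\propto\exp\bigl(-\phi^y(\mathcal Gu)\bigr)\,\pi(du).$$

### 2.2 Discrete Learning Setting

#### 2.2.1 Giant Component and Graph Laplacian

Write $\varepsilon=\varepsilon_n$, and join distinct $x,x'\in\mathcal M_n$, written $x\sim x'$, if $|x-x'|\le\varepsilon$. Put $\rho_n=n\varepsilon^m$. The mean degree is asymptotic to $\omega_m\rho_n$, where $\omega_m$ is the volume of the unit ball of $\mathbb R^m$.

Let $G(\rho)$ be the graph on a Poisson process of intensity $\rho$ in $\mathbb R^m$ that joins points at distance at most one. Let $\theta(\rho)$ be the probability that a point added at the origin lies in an infinite component, and set $\theta(\infty)=1$. The *percolation threshold* is $\rho_c=\inf\{\rho:\theta(\rho)>0\}\in(0,\infty)$.

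Let $\mathcal C_n$ be a component of our graph with the most vertices, and $\gamma_n$ the uniform probability measure on $\mathcal C_n$. On $L^2(\gamma_n)$ define

$$\Delta_nu(x)=\frac{c_m}{n\varepsilon^{m+2}}\sum_{x'\sim x}\bigl(u(x)-u(x')\bigr),\qquad c_m=\frac{2(m+2)}{\omega_m}.$$

With this normalization, $\Delta_n$ approximates $-\Delta_{\mathcal M}$ on dense graphs. Its orthonormal eigenpairs, in nondecreasing order, are $(\lambda_i^n,\psi_i^n)$.

#### 2.2.2 Calibration

Let $X_1,\dots,X_d$ be the coordinate functions of $\mathbb R^d$. Define

$$\kappa_n=\frac1m\sum_{l=1}^d\bigl\langle X_l,\ \Delta_n(I+\varepsilon\Delta_n)^{-1}X_l\bigr\rangle_{L^2(\gamma_n)}.\tag{1}$$

This number is positive unless $\mathcal C_n$ is a single point, in which case we set $\kappa_n=1$. The resolvent lets $X_l$ relax over distances of order $\sqrt\varepsilon$, which are long compared with an edge and short compared with $\mathcal M$.

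#### 2.2.3 Graph Prior and Posterior

Given a truncation level $k_n$, the prior $\pi_n$ is the law of

$$U_n=\sum_{i\le\min(k_n,\#\mathcal C_n)}(\alpha+\lambda_i^n/\kappa_n)^{-s/4}\xi_i\psi_i^n .$$

For $x\in\mathcal M$, let $\mathcal I_nu(x)$ be the value of $u$ at the point of $\mathcal C_n$ nearest to $x$ in $\mathbb R^d$, with ties broken by index.

Let $\mathcal F_n=e^{-t\Delta_n/\kappa_n}$. For point values set $[\mathcal O_nw]_j=\mathcal I_nw(x_j)$, so that a label outside $\mathcal C_n$ is attached to the nearest vertex of $\mathcal C_n$. For local averages, replace $\gamma$ by $\gamma_n$. With $\mathcal G_n=\mathcal O_n\circ\mathcal F_n$, the graph posterior is

$$\mu_n(du)\propto\exp\bigl(-\phi^y(\mathcal G_nu)\bigr)\,\pi_n(du).$$

## 3 Main Results

### 3.1 Continuum Limits

We first recall the theorem to be improved. It uses the whole graph, no calibration, and local averages.

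**Proposition 1 (GKSS).** *Let $p_2=3/4$ and $p_m=1/m$ for $m\ge3$. If $s>2m$, $(\log n)^{p_m}n^{-1/m}\ll\varepsilon_n\ll1$ and $1\ll k_n\ll\varepsilon_n^{-m}$, then almost surely $\mathcal I_{n\sharp}\mu_n\to\mu$ weakly as measures on $L^2(\gamma)$.*

For laws $\nu,\nu'$ of bounded random functions on $\mathcal M$, let

$$W_q(\nu,\nu')=\inf\Bigl(\mathbb E\sup_{x\in\mathcal M}|V(x)-V'(x)|^q\Bigr)^{1/q},$$

where the infimum is over couplings of $V\sim\nu$ and $V'\sim\nu'$.

**Theorem 2.** *Suppose that $s>m$, that*

$$\varepsilon_n\to0,\qquad n\varepsilon_n^m\to\rho\in(\rho_c,\infty],\tag{2}$$

*and that*

$$k_n\to\infty,\qquad\min\{k_n\varepsilon_n^m,\ n\varepsilon_n^s\log n\}\to0.\tag{3}$$

*Then, with probability one, for either observation map,*

$$W_q(\mathcal I_{n\sharp}\mu_n,\mu)\to0\qquad\text{for every }1\le q<\infty .$$

*Moreover, $\kappa_n$ converges almost surely to a constant $\kappa\in(0,\infty)$ that depends only on $m$ and $\rho$, and equals $1$ when $\rho=\infty$. The posteriors also converge if $\kappa$ is used in place of $\kappa_n$.*

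The proof is in Appendix D. Under the hypotheses of Proposition 1 we have $\rho=\infty$, and the graph is almost surely connected for large $n$. So Theorem 2 contains Proposition 1, and improvements ii)–iv) apply to the original uncalibrated prior. The case $q=2$ gives the following.

**Corollary 3.** *Under the same assumptions, the mean and covariance functions of $\mathcal I_{n\sharp}\mu_n$ converge almost surely to those of $\mu$, uniformly on $\mathcal M$ and $\mathcal M\times\mathcal M$.*

**Remark 4.** If $\rho<\infty$, then $n\varepsilon_n^s\log n\to0$ automatically. Any $k_n\to\infty$ is then allowed, including no truncation. The graph has $O(n)$ edges. If $s$ is an even integer, the precision operator of the untruncated prior is a polynomial in $\Delta_n$ and can be applied in $O(n)$ operations.

**Remark 5.** The small components cannot simply be kept. If $\rho<\infty$, a positive fraction of the vertices are isolated. A prior built on the whole graph would satisfy $\mathbb E\|U_n\|_{L^2}^2\ge\alpha^{-s/2}\min(k_n,cn)\to\infty$.

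### 3.2 Failure Below the Threshold

Below $\rho_c$, no choice of prior, calibration or likelihood on $\mathcal C_n$ restores the conclusion.

**Theorem 6.** *If $\limsup_n n\varepsilon_n^m<\rho_c$, then with probability one*

$$\liminf_{n\to\infty}\ \inf_{\nu}W_1(\mathcal I_{n\sharp}\nu,\mu)\ \ge\ \frac14\int(\max u-\min u)\,\mu(du)>0,$$

*where the infimum is over all probability measures on $L^2(\gamma_n)$.*

The proof is in Appendix E.

**Remark 7.** Like Proposition 1, Theorem 2 gives no rate and keeps $p$ fixed. We make no claim for $\rho=\rho_c$, and we do not revisit the sampling results of GKSS.

## Appendix A. Geometry of the Giant Component

### A.1 Conventions and Known Results

In Appendices A–D we assume (2) and take $n$ large. Constants $c,C$ do not depend on $n$. We write $\theta=\theta(\rho)$, $\Box_L=[-L/2,L/2)^m$, $d_{\mathcal M}$ for geodesic distance and $B(x,r)$ for open geodesic balls. Inputs at geodesic distance at most $\varepsilon$ are adjacent, and edges have geodesic length less than $2\varepsilon$.

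We use two results on continuum percolation in dimension $m\ge2$ (Penrose and Pisztora, 1996; Penrose, 2003, Chapters 9 and 10).

**(P1)** If $\rho>\rho_c$, then $G(\rho)$ almost surely has an infinite component. For fixed $c>0$, with probability tending to one as $L\to\infty$, the graph induced in $\Box_L$ has at most one component of diameter greater than $cL$.

**(P2)** If $\rho<\rho_c$, the probability that a path of $G(\rho)$ joins the unit ball to the complement of the ball of radius $R$ is at most $Ce^{-cR}$.

*Cells.* Let $\mathcal N$ be a maximal $\varepsilon/8$-separated subset of $\mathcal M$, so $\#\mathcal N\asymp\varepsilon^{-m}$. Its Voronoi cells satisfy $B(z,\varepsilon/16)\subset V_z\subset B(z,\varepsilon/8)$. Let $z(x)$ be the center of the cell containing $x$. Write $z\approx z'$ if $d_{\mathcal M}(z,z')\le\varepsilon/2$. In that case the inputs in $V_z\cup V_{z'}$ are pairwise adjacent.

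*Energies.* For a function $u$ on a set of vertices and $E\subset\mathcal M$, put

$$\mathcal E_n(u;E)=\frac{c_m}{n^2\varepsilon^{m+2}}\sum\bigl(u(x)-u(x')\bigr)^2,$$

summing over the unordered edges with both ends in $E$ and in the domain of $u$. Write $\mathcal E_n(u)=\mathcal E_n(u;\mathcal M)$. On $\mathcal C_n$, the associated bilinear form is $\mathcal E_n(u,v)=\frac1n\sum v\,\Delta_nu$.

*Poissonization.* All probabilities concerning the inputs are computed for a Poisson process of intensity $n\gamma$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. The process has exactly $n$ points with probability at least $cn^{-1/2}$. By conditioning and Borel–Cantelli, such an event almost surely holds for $\mathcal M_n$ for all large $n$. We use only countably many such events.

Call $n$ *dense* if $\rho_n\ge\log^2n$, and *sparse* otherwise. We need three elementary facts.

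**(H)** For sparse $n$, consider $\asymp\varepsilon^{-m}$ variables bounded by $(\log n)^C$. Suppose each is determined by the process in a region that meets at most $(\log n)^C$ of the other regions. Then w.o.p. their average is within any fixed distance of its mean. To see this, split the variables into $(\log n)^C+1$ independent families, and apply Hoeffding's inequality with $\varepsilon^{-m}\ge n/\log^2n$.

**(F)** In a smooth chart with metric tensor $\mathsf g$, put $T(x)=\varepsilon^{-1}\mathsf g(x_0)^{1/2}(x-x_0)$. On $\{|T|\le R\}$, with $R$ fixed, ambient distances equal $\varepsilon|Tx-Tx'|(1+O(\varepsilon))$, and the image of the process under $T$ has intensity $\rho_n(1+O(\varepsilon))$. If $\rho<\infty$, the image graph in this region can therefore be coupled to equal that of $G(\rho)$ with probability tending to one. Indeed, the intensities converge in total variation, and the expected number of pairs at distance $1+O(\varepsilon)$ tends to zero. This is uniform in $x_0$, both in a compact part of a fixed chart and in normal coordinates at $x_0$.

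**(C)** Take a bounded number of sets of vertices, each of size between $c\rho_n$ and $C\rho_n$. Suppose any two are linked by a chain of these sets in which consecutive sets together form a clique. Then, on their union,

$$\sum_{x,x'}(u(x)-u(x'))^2\le C\sum_{x\sim x'}(u(x)-u(x'))^2 .$$

This follows by applying Cauchy–Schwarz along a chain and averaging over the intermediate vertices.

### A.2 Good Balls

Put $b=10\sqrt m$ and $K=20b$. For $r\ge2\varepsilon$, an *arm* at $(x,r)$ is a path in $B(x,4r)$ from $B(x,r)$ to the complement of $B(x,3r)$. Call $(x,r)$ *good* if it has an arm and any two paths of diameter at least $r$ in $B(x,6r)$ are connected within $B(x,br)$. If $(x,r)$ is good, then:

(a) its arms are connected within $B(x,br)$ to every arm at $(x',r)$, whenever $d_{\mathcal M}(x,x')\le r$;

(b) its arms are connected within $B(x,br)$ to every vertex $v\in B(x,4r)$ whose component is not contained in $B(v,r)$.

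For (b), follow a path from $v$ until it first leaves $B(v,r)$.

Let $\mathsf p(r)=\sup_x\mathbb P((x,r)\text{ is not good})$. Let $J$ be the least $j\ge0$ with $2^j\rho_n\ge\log^2n$.

**Lemma 8.** *There is $L_0\ge2$ such that the radii $r_j=K^jL_0\varepsilon$ satisfy $\mathsf p(r_j)\le e^{-c2^j\rho_n}$ for $0\le j\le J$.*

*Proof.* For dense $n$ we have $J=0$, and for sparse $n$ we have $r_J\le\varepsilon(\log n)^C$. Thus all radii involved tend to zero. We first show that

$$\mathsf p(Kr)\le C_1\mathsf p(r)^2,\tag{4}$$

where $C_1\geq1$ depends only on $\mathcal M$.

Put $r'=Kr$ and take a maximal $r/4$-separated net. Suppose that no two net points in $B(x,9r')$ at distance more than $2br$ both fail to be good at scale $r$. By independence, this has probability at least $1-C_1\mathsf p(r)^2$. All failures then lie within $2br$ of some point $z_0$. Put $B_0=B(z_0,3br)$, which has diameter less than $r'/2$.

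Any two points of $B(x,7r')\setminus B_0$ are joined by a curve in $B(x,8r')\setminus B_0$. Indeed, one may detour along $\partial B_0$, which is connected because $m\ge2$. The net points within $r/4$ of such a curve are good. By (a), their arms are all connected within $B(x,10r')$.

A path of diameter at least $r'$ in $B(x,6r')$ has a vertex outside $B_0$, and by (b) it is connected to these arms within $B(x,10r')$. This gives the second requirement for $(x,r')$ to be good. Joining a point of $B(x,r'/2)\setminus B_0$ to a point of $\partial B(x,4r')\setminus B_0$ gives an arm at $(x,r')$. This proves (4).

It remains to arrange $C_1\mathsf p(r_0)\le e^{-c\rho_n}$. If $\rho<\infty$, then (P1) in $\Box_{14L_0}$ and (F) give $C_1\mathsf p(r_0)\le1/e$ for a large fixed $L_0$. If $\rho=\infty$, take $L_0=2$. Then $(x,r_0)$ is good whenever all cells meeting $B(x,br_0)$ are occupied, and this fails with probability at most $Ce^{-c\rho_n}$. ∎

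### A.3 Local Estimates

**Lemma 9.** *Almost surely, for large $n$, there are radii $R_z\in[2\varepsilon,r_J]$ and weights $w_z\ge1$, $z\in\mathcal N$, with the following properties. Let $S_z=\mathcal C_n\cap B(z,4R_z)$, and let $u_z$ denote the mean of $u$ on $S_z$.*

1. *$R_z\le Cw_z\varepsilon$, and $B(z,bR_z)$ contains at most $Cw_z\rho_n$ inputs.*
2. *If $z\approx z'$, then $\#(S_z\cap S_{z'})\ge\rho_n/(Cw_z)$.*
3. *For every $u$ on $\mathcal C_n$, $\ \frac1n\sum_{S_z}|u-u_z|^2\le Cw_z\varepsilon^2\,\mathcal E_n(u;B(z,bR_z))$.*
4. *If a component other than $\mathcal C_n$ meets $V_z$, its diameter is at most $2R_z$, and $w_z\ge\rho_n$.*
5. *For each $k$, $\ \varepsilon^m\sum_zw_z^k\le C_k$ and $\varepsilon\max_zw_z^k\to0$.*
6. *For dense $n$, $\mathcal C_n=\mathcal M_n$, and all degrees and cell counts lie between $c\rho_n$ and $C\rho_n$.*

*Proof.* Let $j(z)$ be the least $j\in\{0,\dots,J\}$ such that $(z',r_i)$ is good for all $j\le i\le J$ and all $z'\in\mathcal N\cap B(z,3r_{i+1})$. Set $j(z)=J$ if there is none. Put $R_z=r_{j(z)}$. By Lemma 8,

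$$\mathbb P(j(z)>j)\le\sum_{i\ge j}CK^{mi}e^{-c2^i\rho_n}\le Ce^{-c'2^j\rho_n}.\tag{5}$$

W.o.p. every $(z,r_J)$ with $z\in\mathcal N$ is good. By (a), all their arms lie in one component $\mathcal C$. Let $j(z)\le i<J$. Apply (a) along a geodesic of length $2r_{i+1}$ starting at $z$, and then (b) at scale $r_{i+1}$. This connects the arms at $(z,r_i)$ to those at $(z,r_{i+1})$. Hence the arms at $(z,R_z)$ lie in $\mathcal C$. With (b), we conclude that:

- $\mathcal C$ meets $B(z,R_z)$;
- any two vertices of $\mathcal C\cap B(z,4R_z)$ are connected within $B(z,bR_z)$;
- every other component meeting $V_z$ has diameter at most $2R_z$.

For dense $n$, Poisson tail bounds give item 6. For sparse $n$, w.o.p. every cell contains at most $\log^3n$ inputs. The other components then have at most $(\log n)^C$ vertices, whereas $\mathcal C$ has at least $c/\varepsilon$. In both cases $\mathcal C=\mathcal C_n$.

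Call $z$ *regular* if $j(z)=0$ and every cell meeting $B(z,br_0)$ contains between half and twice its expected number of inputs. This fails with probability at most $Ce^{-c\rho_n}$. If $z$ is regular, the inputs in all cells meeting $B(z,5r_0)$ are connected, so they belong to $\mathcal C_n$. Let $n_z$ be the number of inputs in $B(z,bR_z)$, and define

$$w_z^0=\begin{cases}1&z\text{ regular},\\(1+\rho_n)(1+n_z)^2R_z/\varepsilon&\text{otherwise},\end{cases}\qquad w_z=\max_{z'\approx z}w^0_{z'}.$$

Items 1 and 4 follow. For item 2, suppose by symmetry that $R_z\le R_{z'}$. Then $S_z\cap S_{z'}$ contains $\mathcal C_n\cap B(z,R_z)$, which has at least $\rho_n/(Cw^0_z)$ elements, and $w_z^0\le\min(w_z,w_{z'})$.

For regular $z$, item 3 follows from (C) and $\#S_z\ge c\rho_n$. Otherwise, any two points of $S_z$ are joined by a simple path with at most $n_z$ edges in $B(z,bR_z)$. Cauchy–Schwarz then gives item 3 with the constant $Cn_z^2\rho_n\le Cw_z$.

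Finally, (5), Poisson moment bounds and Cauchy–Schwarz give $\mathbb Ew_z^k\le1+C_k(1+\rho_n)^{C_k}e^{-c\rho_n}$, which is bounded. For dense $n$, w.o.p. all weights equal one. For sparse $n$, w.o.p. they are at most $(\log n)^C$, and $w_z$ is determined by the process in $B(z,Cr_J)$. Applying (H) to the truncated variables gives item 5. ∎

Put $D(x)=\deg(x)/\rho_n$, so that $D(x)\le Cw_{z(x)}$. Items 1 and 5 and Cauchy–Schwarz give

$$\frac1n\sum_{x\in\mathcal M_n}w_{z(x)}^k\le C_k,\qquad\frac1n\sum_{x\in\mathcal M_n\cap E}D(x)\le C\gamma(E^\varepsilon)^{1/2}\tag{6}$$

for every $E\subset\mathcal M$, where $E^\varepsilon$ is the $\varepsilon$-neighborhood of $E$. Also, every point of $\mathcal M$ is within $Cr_J\to0$ of $\mathcal C_n$.

**Lemma 10.** *Almost surely, $\#\mathcal C_n/n\to\theta$ and $\gamma_n\to\gamma$ weakly.*

*Proof.* If $\rho=\infty$, item 4 and (6) give $\#(\mathcal M_n\setminus\mathcal C_n)\le Cn/\rho_n$, and the law of large numbers applies.

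Let $\rho<\infty$. For an integer $R$, let $\mathcal C_n^R\supset\mathcal C_n$ be the set of inputs $x$ whose component leaves $B(x,R\varepsilon)$. Items 1 and 4 and (6) give $\#(\mathcal C_n^R\setminus\mathcal C_n)\le Cn/R$.

For continuous $\varphi$, the Mecke formula and (F) show that the mean of $\frac1n\sum_{\mathcal C_n^R}\varphi$ tends to $\theta_R\int\varphi\,d\gamma$. Here $\theta_R\downarrow\theta$ is the probability that the component of an added origin in $G(\rho)$ leaves the ball of radius $R$. The sum concentrates by (H), applied to the contributions of the cells truncated at $\log^4n$. Let $\varphi$ range over a countable dense set, and let $R\to\infty$. ∎

## Appendix B. Functional Inequalities

For $A\subset\mathcal C_n$ and $u:\mathcal C_n\to\mathbb R$, write $|A|=\#A/n$ and $\|u\|_q^q=\frac1n\sum_{\mathcal C_n}|u|^q$. The notation $\|\cdot\|_{L^q}$ refers to $\gamma$.

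Let $\chi_z$ be the partition of unity obtained by normalizing the functions $(1-32\,d_{\mathcal M}(\cdot,V_z)/\varepsilon)_+$. Then $|\nabla\chi_z|\le C/\varepsilon$, and $\chi_z=1$ on $B(z,\varepsilon/32)$. Define

$$\bar u(x)=u_{z(x)},\qquad\tilde u=\sum_zu_z\chi_z .$$

**Lemma 11.** *For $1\le q<2$, $1\le r<r'<\infty$ and Lipschitz $\varphi$,*

$$\|u-\bar u\|_q+\varepsilon\|\nabla\tilde u\|_{L^q}\le C_q\,\varepsilon\,\mathcal E_n(u)^{1/2},\qquad\|u-\bar u\|_2\le o(1)\,\mathcal E_n(u)^{1/2},\tag{7}$$

$$\|\bar u-\varphi\|_r\le C_{r,r'}\bigl(\|\tilde u-\varphi\|_{L^{r'}}+\varepsilon\operatorname{Lip}\varphi\bigr).\tag{8}$$

*Proof.* Put $e_z=\mathcal E_n(u;B(z,bR_z))$. An edge at $x$ contributes to $e_z$ only if $1+d_{\mathcal M}(x,z)/\varepsilon\le Cw_z$. Since $\sum_z(1+d_{\mathcal M}(x,z)/\varepsilon)^{-m-1}\le C$,

$$\sum_zw_z^{-m-1}e_z\le C\mathcal E_n(u).\tag{9}$$

Hölder's inequality and Lemma 9(5) give, for every $k$,

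$$\varepsilon^m\sum_zw_z^k(\varepsilon^{-m}e_z)^{q/2}\le C_{k,q}\,\mathcal E_n(u)^{q/2}.\tag{10}$$

By Lemma 9(1–3),

$$\frac1n\sum_{\mathcal C_n\cap V_z}|u-u_z|^q\le C\varepsilon^{q+m}w_z(\varepsilon^{-m}e_z)^{q/2},\qquad|u_z-u_{z'}|^2\le C\varepsilon^{2-m}(w_z^2e_z+w_{z'}^2e_{z'})\quad(z\approx z').$$

On $V_z$ we have $|\nabla\tilde u|\le C\varepsilon^{-1}\max_{z'\approx z}|u_z-u_{z'}|$. So (10) gives the first part of (7). By Lemma 9(3) and (9), $\|u-\bar u\|_2^2\le C\varepsilon^2\max_zw_z^{m+2}\,\mathcal E_n(u)$, which gives the second part.

For (8), Hölder's inequality gives

$$\Bigl(\varepsilon^m\sum_zw_z|u_z-\varphi(z)|^r\Bigr)^{1/r}\le C\Bigl(\varepsilon^m\sum_z|u_z-\varphi(z)|^{r'}\Bigr)^{1/r'}.$$

Now use Lemma 9(1) on the left, and $\tilde u=u_z$ on $B(z,\varepsilon/32)$ on the right. ∎

Fix $m'\in(m,s)$. For the rest of this appendix, define $r\in(2,\infty)$ by $1/r=1/2-1/m'$, and fix $q\in[3/2,2)$ with $1/q-1/r<1/m$. Then $W^{1,q}(\mathcal M)$ embeds compactly in $L^{r'}$ for some $r'>r$. With $c_u=\int\tilde u\,d\gamma$, the Sobolev–Poincaré inequality and Lemma 11 give

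$$\|\bar u-c_u\|_r+\|u-c_u\|_1\le C\mathcal E_n(u)^{1/2}.\tag{11}$$

For $u_n$ on $\mathcal C_n$ and $u\in L^2(\gamma)$, we write $u_n\to u$ if

$$\inf_{\varphi\text{ Lipschitz}}\Bigl(\|u-\varphi\|_{L^2}+\limsup_n\|u_n-\varphi\|_2\Bigr)=0.$$

By Lemma 10, such limits are unique, and inner products in $L^2(\gamma_n)$ converge to those in $L^2(\gamma)$. If $u$ is Lipschitz, then $u_n\to u$ is equivalent to $\|u_n-u\|_2\to0$.

**Lemma 12 (Compactness).** *If $\|u_n\|_2+\mathcal E_n(u_n)$ is bounded along a subsequence, then along a further subsequence $u_n\to u$ and $\tilde u_n\rightharpoonup u$ in $W^{1,3/2}$, for some $u$.*

*Proof.* By (11), the means $c_{u_n}$ are bounded. By (7), $\tilde u_n$ is bounded in $W^{1,q}$. Extract a limit $u$, weakly in $W^{1,q}$ and strongly in $L^r$. Then (7) and (8) give $\limsup\|u_n-\varphi\|_2\le C\|u-\varphi\|_{L^r}$ for every Lipschitz $\varphi$. ∎

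**Lemma 13 (Maximum principle).** *Let $f:\mathcal C_n\to\mathbb R$ and let $\varphi$ be Lipschitz on $\mathcal M$. If $|\{f-\varphi>\tau\}|\le\beta\le\theta/3$, then*

$$\max_{\mathcal C_n}(f-\varphi)\le\tau+C(\beta^{2/m'}+\varepsilon^2)\|\Delta_nf\|_\infty+C(\beta^{1/(2m')}+\varepsilon)\operatorname{Lip}\varphi .$$

*Proof.* Choose $c_1>0$ so that all degrees are at least $2c_1\rho_n$ for dense $n$. Call $A\subset\mathcal C_n$ *tiny* if it is empty, or if $n$ is dense and $\#A\le c_1\rho_n$.

If $A$ is not tiny, then $\varepsilon\le C|A|^{1/q-1/r}$. For dense $n$ this follows from $|A|\ge c_1\varepsilon^m$. For sparse $n$ it follows from $|A|\ge1/n$, $\varepsilon^m\le n^{-1}\log^2n$ and the strict inequality $1/q-1/r<1/m$.

Let $v$ be supported in a set $A$ that is not tiny and has $|A|\le\theta/3$. Since $|\mathcal C_n\setminus A|\ge\theta/3$, (11) gives $|c_v|\le C\mathcal E_n(v)^{1/2}$. Therefore

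$$\|v\|_1\le|A|^{1-1/q}\|v-\bar v\|_q+|A|^{1-1/r}\|\bar v-c_v\|_r+|A||c_v|\le C|A|^{1/2+1/m'}\mathcal E_n(v)^{1/2}.\tag{12}$$

Put $g=f-\varphi$, $F=\|\Delta_nf\|_\infty$ and $\ell=\operatorname{Lip}\varphi$. For $\tau'\ge\tau$, let $A=\{g>\tau'\}$ and $v=(g-\tau')_+$. By (6) and Hölder's inequality, $\frac1n\sum_AD\le C|A|^{1-1/m'}$. Only edges meeting $A$ contribute to $\mathcal E_n(\varphi,v)$, so

$$\mathcal E_n(v)\le\mathcal E_n(g,v)\le F\|v\|_1+C\ell\,|A|^{1/2-1/(2m')}\mathcal E_n(v)^{1/2}.$$

If $A$ is not tiny, two applications of (12) give

$$\|v\|_1\le C|A|\bigl(F|A|^{2/m'}+\ell|A|^{1/(2m')}\bigr).$$

By Markov's inequality, raising $\tau'$ by $2C(F|A|^{2/m'}+\ell|A|^{1/(2m')})$ at least halves $|A|$. Iterating and summing the geometric series, we reach a level

$$\tau^*\le\tau+C(F\beta^{2/m'}+\ell\beta^{1/(2m')})$$

at which $\{g>\tau^*\}$ is tiny. If this set is empty, we are done. Otherwise $n$ is dense, and a maximum point $x$ of $g$ has at least $c_1\rho_n$ neighbors where $g\le\tau^*$. Hence

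$$c\,\varepsilon^{-2}(g(x)-\tau^*)\le\Delta_ng(x)\le F+C\ell/\varepsilon ,$$

which completes the proof. ∎

## Appendix C. Homogenization of the Dirichlet Energy

### C.1 The Cell Problem

Let $\rho<\infty$, and let $L\ge8$ be a power of two. For $\xi\in\mathbb R^m$ define

$$\nu_L(\xi)=\frac{c_m}{\rho^2L^m}\min_v\sum(v(x)-v(x'))^2 .$$

The sum is over the edges of $G(\rho)$ in $\Box_L$, and $v(x)=\xi\cdot x$ is imposed outside $\Box_{L-4}$. This is a quadratic form in $\xi$. Testing with the affine function gives $\mathbb E\nu_L(\xi)\le|\xi|^2$.

Divide $\Box_{L'}$ into cubes of side $L$ and glue their minimizers. This bounds $\nu_{L'}(\xi)$ by an average of independent copies of $\nu_L(\xi)$, plus the contribution of the edges between cubes. The latter has mean at most $C|\xi|^2/L$. Hence $\mathbb E\nu_L(\xi)$ has a limit $\bar\nu(\xi)$, and by the law of large numbers $\mathbb E(\nu_{L'}(\xi)-\bar\nu(\xi))_+\to0$. Together these give convergence in $L^1$.

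The quadratic form $\bar\nu$ is invariant under the symmetries of the cube. Thus

$$\nu_L(\xi)\to a|\xi|^2\quad\text{in }L^1,\tag{13}$$

where $a\in[0,1]$ depends only on $m$ and $\rho$. By polarization, the matrices of the forms converge too. For $\rho=\infty$, set $a=1$.

We transfer this to $\mathcal M$. Let $1/\delta$ be a large integer. By Vitali's covering theorem, choose finitely many disjoint closed coordinate cubes $O_i\subset\mathcal M$, of total volume at least $1-\delta$, on which $\|\mathsf g^{1/2}-I\|\le\delta$. In this appendix, constants do not depend on $\delta$ unless indicated.

For $L=2^j\ge8/\delta$, put $h=(1+4\sqrt m\,\delta)L\varepsilon$. Let $\mathcal Q_j$ consist of the cubes of the coordinate grids $h\mathbb Z^m$ that lie in some $O_i$. For $Q\in\mathcal Q_j$ with center $x_Q$, define

$$T_Q(x)=\varepsilon^{-1}\mathsf g(x_Q)^{1/2}(x-x_Q),\qquad Q[l]=T_Q^{-1}(\Box_l).$$

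The $\varepsilon$-neighborhood of $Q[L]$ lies in $Q$. Let $\nu(Q,\xi)$ be the minimum of $\mathcal E_n(v;Q[L])$ over functions $v$ on $\mathcal M_n\cap Q[L]$ that equal $\xi\cdot x$ outside $Q[L-4]$. Call $Q$ *typical* if

$$\bigl|\nu(Q,\xi)-a|\xi|^2h^m\bigr|\le C_2\,\delta|\xi|^2h^m\quad\text{for all }\xi,$$

where $C_2$ is a sufficiently large constant.

**Lemma 14.** *For each $\delta$ and each sufficiently large $j$, almost surely for large $n$, the proportion of cubes in $\mathcal Q_j$ that are not typical is at most $\delta$.*

*Proof.* Let $\rho<\infty$. On the coupling event of (F),

$$\nu(Q,\xi)=(\rho/\rho_n)^2(L\varepsilon)^m\,\nu_L\bigl(\mathsf g(x_Q)^{-1/2}\xi\bigr).$$

By (13), each cube is typical with probability at least $1-\delta/2$ when $j$, and then $n$, are large. Apply (H).

Let $\rho=\infty$. In the coordinates $T_Q$, divide $\Box_L$ into dyadic cubes of side $\eta$. Except with probability $C_{L,\eta}e^{-c_\eta\rho_n}$, each contains between $(1-\eta)\rho_n\eta^m$ and $(1+\eta)\rho_n\eta^m$ inputs. We show that $Q$ is typical on this event, if $\eta$ is small and $n$ is large.

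Write $E(v)=c_m\rho_n^{-2}L^{-m}\sum(v(x)-v(x'))^2$, summing over the edges in $\Box_L$. Let $\ell$ be linear with unit slope. Riemann sums and the symmetry of the unit ball give

$$E(\ell)=1+O(1/L)+o(1),\qquad\sum_{x'\sim x}(\ell(x)-\ell(x'))=o(1)\rho_n\quad(x\in\Box_{L-4}).$$

Here $o(1)$ is uniform, and refers to $n\to\infty$ followed by $\eta\to0$, with $L$ fixed.

If $f$ vanishes outside $\Box_{L-4}$, then (C), applied to cubes of a fixed small side, gives $\sum f^2\le C_L\rho_nE(f)$. Hence $|E(\ell,f)|\le o(1)E(f)^{1/2}$, and $E(\ell+f)\ge E(\ell)-o(1)$. The minimum is therefore $1+O(\delta)+o(1)$, so $Q$ is typical. Conclude by a union bound for dense $n$, and by (H) for sparse $n$. ∎

### C.2 Upper and Lower Bounds

From now on we fix a realization for which all the preceding almost sure statements hold.

**Lemma 15 (Upper bound).** *For every $\varphi\in C^2(\mathcal M)$ there are $v_n:\mathcal C_n\to\mathbb R$ with*

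$$\|v_n-\varphi\|_\infty^2=o(\varepsilon),\qquad\limsup_n\mathcal E_n(v_n)\le a\int|\nabla\varphi|^2d\gamma .$$

*Moreover $a>0$.*

*Proof.* Fix $\delta$ and $j$ as in Lemma 14. For typical $Q$, let $\ell_Q$ be the first-order Taylor polynomial of $\varphi$ at $x_Q$. Let $v_Q$ solve the cell problem with boundary values $\ell_Q$. Clipping does not increase energy, so we may assume that $v_Q$ takes values in $\ell_Q(\overline Q)$.

Set $v_n=\varphi+v_Q-\ell_Q$ on each typical $Q[L]$, and $v_n=\varphi$ elsewhere. Then $\|v_n-\varphi\|_\infty\le C_\varphi h$.

The function $\varphi-\ell_Q$ is $C_{\varphi,\delta}h$-Lipschitz on $Q$. By (6) and Minkowski's inequality, the edges inside typical sets $Q[L]$ contribute at most

$$\sum_Q\nu(Q,\nabla\ell_Q)+o(1)\le a\int|\nabla\varphi|^2d\gamma+C_\varphi\delta+o(1).$$

Every other edge has both ends in $E=\mathcal M\setminus\bigcup_{Q\text{ typical}}Q[L-4]$, where $v_n=\varphi$. Since $\gamma(E^\varepsilon)\le C\delta$, these edges contribute at most $C_\varphi\delta^{1/2}$ by (6). Restrict $v_n$ to $\mathcal C_n$, and let $\delta\to0$ sufficiently slowly with $n$.

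If $a=0$, then (11) would give $\|\varphi-c_{v_n}\|_1\to0$. For nonconstant $\varphi$, this contradicts Lemma 10. ∎

**Lemma 16 (Lower bound).** *If $u_n\to u$ along a subsequence with $\mathcal E_n(u_n)$ bounded, then $u\in H^1(\mathcal M)$ and*

$$\liminf_n\mathcal E_n(u_n)\ge a\int|\nabla u|^2d\gamma .$$

*Proof.* Pass to a subsequence that realizes the lower limit. By Lemma 12, we may assume $\tilde u_n\rightharpoonup u$ in $W^{1,3/2}$. Fix $M\ge1$, $\delta$, and $\eta\in(0,1)$.

**Step 1: a scale at which $\tilde u_n$ is nearly affine.** Let $\Pi_N$ denote averaging over the dyadic subcubes of $[0,1]^m$ of side $2^{-N}$. There is $N=N(\eta)$ such that every $v\in W^{1,1}([0,1]^m)$ with mean zero satisfies

$$\int|v|\le\eta\int|\nabla v|+N\int|\Pi_N\nabla v|.\tag{14}$$

Otherwise there are $v_N$ with mean zero, $\int|v_N|=1$, $\int|\nabla v_N|\le1/\eta$ and $\int|\Pi_N\nabla v_N|\le1/N$. A subsequence converges in $L^1$. Its gradients tend to zero as distributions, because $\Pi_NF\to F$ uniformly for smooth $F$. The limit is then a constant with mean zero and norm one, which is impossible.

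Let $g$ be the coordinate gradient of $\tilde u_n$ on the sets $O_i$, extended by zero in each chart. It is bounded in $L^{3/2}$. Let $P_j$ denote averaging over the grid of generation $j$. For $Q\in\mathcal Q_j$, let $\ell_Q$ be the affine function with the same mean and the same mean gradient $\xi_Q$ as $\tilde u_n$ on $Q$. Scaling (14) gives

$$h^{-1}\sum_{Q\in\mathcal Q_j}\int_Q|\tilde u_n-\ell_Q|\le C\eta+N\int|(P_{j-N}-P_j)g|.$$

Split $g=g'+g''$, where $g'=g\mathbf 1_{|g|\le T}$. Then $\int|g''|\le CT^{-1/2}$. For $j=j_0+N,\dots,j_0+kN$, the functions $(P_{j-N}-P_j)g'$ are orthogonal in $L^2$, so one of them has norm at most $CT/\sqrt k$. Choose $T$ and then $k$ large. For every large $n$ we obtain a $j$, in a finite set independent of $n$, such that

$$\sum_{Q\in\mathcal Q_j}\int_Q|\tilde u_n-\ell_Q|\le C\eta h.\tag{15}$$

We take $j_0$ so large that Lemma 14 applies and $\varepsilon/h\le\eta$.

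**Step 2: transfer to the vertices.** Let $\mathcal Q'$ consist of the typical cubes with $|\xi_Q|\le M$. They cover $\mathcal M$ up to volume $C(\delta+1/M)$.

For $Q\in\mathcal Q'$, define $u^Q$ on $\mathcal M_n\cap Q[L]$ as follows. On $\mathcal C_n$, clip $u_n$ to the interval $\ell_Q(\overline Q)$. On each other component, use the constant value that $\ell_Q$ takes at one vertex of that component in $Q[L]$. Then

$$\sum_{Q\in\mathcal Q'}\mathcal E_n(u^Q;Q[L])\le\mathcal E_n(u_n).$$

Put $\zeta=|u^Q-\ell_Q|/h$ on these sets, and $\zeta=0$ elsewhere. Thus $\zeta\le CM$. Off $\mathcal C_n$, Lemma 9(1,4) gives $\zeta(x)\le CM\eta\,w_{z(x)}$. On $\mathcal C_n$,

$$\zeta(x)\le h^{-1}|u_n(x)-\bar u_n(x)|+CM\eta+t_{z(x)},\qquad t_z=\min\bigl\{CM,\ h^{-1}|(u_n)_z-\ell_Q(z)|\bigr\}.$$

Here $Q\in\mathcal Q'$ is the cube for which $V_z$ meets $Q[L]$, and $t_z=0$ if there is none.

Since $\tilde u_n=(u_n)_z$ on $B(z,\varepsilon/32)\subset Q$, (15) gives $\varepsilon^m\sum t_z\le C_M\eta$. By Cauchy–Schwarz, $\varepsilon^m\sum w_zt_z\le C_M\eta^{1/2}$. With (6) and (7), this gives $\frac1n\sum_{\mathcal M_n}\zeta\le C_M\eta^{1/2}$. One more application of Cauchy–Schwarz yields

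$$\frac1n\sum_{\mathcal M_n}D\zeta^2\le C_M\eta^{1/4}.\tag{16}$$

**Step 3: boundary values.** Take a $C/(\delta h)$-Lipschitz function $0\le\chi\le1$ that equals one on $Q[(1-\delta)L]$ and vanishes outside $Q[L-4]$. Up to an additive constant, $v=\ell_Q+\chi(u^Q-\ell_Q)$ is admissible for $\nu(Q,\xi_Q)$. On an edge,

$$v(x)-v(x')=\chi(x)\bigl(u^Q(x)-u^Q(x')\bigr)+(1-\chi(x))\,\xi_Q\cdot(x-x')+(\chi(x)-\chi(x'))(u^Q-\ell_Q)(x').$$

Apply Minkowski's inequality over the edges of all cubes at once. Use (6) for the second term and (16) for the third. This gives

$$\Bigl(\sum_{\mathcal Q'}\nu(Q,\xi_Q)\Bigr)^{1/2}\le\mathcal E_n(u_n)^{1/2}+CM\delta^{1/4}+C_M\delta^{-1}\eta^{1/8}.\tag{17}$$

**Step 4: conclusion.** Since the cubes are typical, $\sum_{\mathcal Q'}\nu(Q,\xi_Q)\ge a\sum_{\mathcal Q'}|\xi_Q|^2h^m-C\delta M^2$. For any smooth vector field $F$ on $\mathcal M$,

$$\sum_{\mathcal Q'}|\xi_Q|^2h^m\ge\sum_{\mathcal Q'}\int_Q\bigl(2g\cdot F(x_Q)-|F(x_Q)|^2\bigr)dx\ge\int\bigl(2\langle\nabla\tilde u_n,F\rangle-|F|^2\bigr)d\gamma-C_F(\delta+M^{-1})^{1/3}-o(1).$$

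The last step uses the $L^{3/2}$ bound on $\nabla\tilde u_n$ over the uncovered set. Insert this in (17), and let $n\to\infty$, $\eta\to0$, $\delta\to0$ and $M\to\infty$, in that order. We obtain

$$\liminf_n\mathcal E_n(u_n)\ge a\int\bigl(2\langle\nabla u,F\rangle-|F|^2\bigr)d\gamma .$$

Since $a>0$, taking the supremum over $F$ proves both claims. ∎

## Appendix D. Proof of Theorem 2

Put $\kappa=a/\theta\in(0,\infty)$. It equals $1$ when $\rho=\infty$. Recall that $\langle u,\Delta_nv\rangle_{L^2(\gamma_n)}=\mathcal E_n(u,v)/|\mathcal C_n|$ and $|\mathcal C_n|\to\theta$.

The inputs remain fixed, and expectations below are over the $\xi_i$. It suffices to prove convergence along a subsequence of any given subsequence.

**Step 0: calibration.** By the spectral theorem, the $l$-th inner product in (1) equals

$$\min_v\ \Bigl\{\langle v,\Delta_nv\rangle_{L^2(\gamma_n)}+\varepsilon^{-1}\|v-X_l\|^2_{L^2(\gamma_n)}\Bigr\}.$$

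By Lemma 15, its upper limit is at most $\kappa\int|\nabla X_l|^2d\gamma$. The minimizers therefore have bounded energy and converge to $X_l$, so Lemma 16 gives the matching lower limit.

The sum $\sum_l|\nabla X_l|^2$ is the trace of the orthogonal projection onto the tangent space, which is $m$. Hence $\kappa_n\to\kappa$. The remaining steps use no other property of $\kappa_n$, so they also apply with $\kappa$ in its place.

**Step 1: functions of bounded frequency.** Let $c_2>0$ be small, and put $\Lambda_n=c_2\varepsilon^{-2}$. Let $1\le\Lambda\le\Lambda_n$ and $q\ge2$. Apply Lemma 13 to $\pm f$ with $\varphi=0$, $\beta=(c_2/\Lambda)^{m'/2}$ and $\tau=\beta^{-1/q}\|f\|_q$. This gives

$$\|f\|_\infty\le C\Lambda^{m'/(2q)}\|f\|_q+\frac1{2\Lambda}\|\Delta_nf\|_\infty .$$

Suppose $f$ is spanned by eigenvectors with eigenvalue at most $\Lambda$. Apply this inequality to $f,\Delta_nf,\Delta_n^2f,\dots$. For fixed $n$, the remainder $(2\Lambda)^{-j}\|\Delta_n^jf\|_\infty$ tends to zero, so

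$$\|f\|_\infty\le C\Lambda^{m'/(2q)}\sum_{j\ge0}2^{-j}\bigl\|(\Delta_n/\Lambda)^jf\bigr\|_q.\tag{18}$$

Taking $q=2$ and $f=\sum_{\lambda_i^n\le\Lambda}\psi_i^n(x)\psi_i^n$, we obtain

$$\max_{x\in\mathcal C_n}\sum_{\lambda_i^n\le\Lambda}\psi_i^n(x)^2\le C\Lambda^{m'/2}.\tag{19}$$

**Step 2: fixed eigenpairs.** Let $v_n$ be the sequence given by Lemma 15 for a smooth $\varphi$. By Lemma 16, $\mathcal E_n(v_n)\to a\int|\nabla\varphi|^2d\gamma$. If $u_n\to u$ with bounded energy, apply Lemma 16 to $v_n+\tau u_n$ and let $\tau\to0$ from both sides. This gives

$$\mathcal E_n(u_n,v_n)\to a\int\langle\nabla u,\nabla\varphi\rangle\,d\gamma.\tag{20}$$

Use the sequences for $\psi_1,\dots,\psi_i$ in the min–max principle. By (20), $\limsup_n\lambda_i^n\le\kappa\lambda_i$.

By Lemma 12 and a diagonal argument, along a subsequence $\lambda_i^n\to\hat\lambda_i$ and $\psi_i^n\to\hat\psi_i$ for every $i$. The $\hat\psi_i$ are orthonormal, and (20) shows that $-\kappa\Delta_{\mathcal M}\hat\psi_i=\hat\lambda_i\hat\psi_i$. Since the $\hat\lambda_i$ are nondecreasing, $\hat\lambda_i\ge\kappa\lambda_i$. Hence equality holds for every $i$, and the $\hat\psi_i$ form a complete eigenbasis. The law $\pi$ does not depend on the choice of eigenbasis, so we take $\psi_i=\hat\psi_i$.

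By (19), $\|\Delta_n\psi_i^n\|_\infty$ is bounded for fixed $i$. For $\tau>0$, apply Lemma 13 to $(f,\varphi)=\pm(\psi_i^n,\psi_i)$ with $\beta=\tau^{-2}\|\psi_i^n-\psi_i\|_2^2\to0$. This gives $\limsup_n\max_{\mathcal C_n}|\psi_i^n-\psi_i|\le\tau$. Since $\tau$ is arbitrary and $\mathcal C_n$ becomes dense in $\mathcal M$,

$$\lambda_i^n/\kappa_n\to\lambda_i,\qquad\sup_{\mathcal M}|\mathcal I_n\psi_i^n-\psi_i|\to0.\tag{21}$$

**Step 3: the priors.** Let $H$ be continuous with $|H(\lambda)|\le C(1+\lambda)^{-s/4}$. We claim that, for every finite $q$,

$$\mathbb E\Bigl\|\sum_{i\le\min(k_n,\#\mathcal C_n)}H(\lambda_i^n/\kappa_n)\xi_i\,\mathcal I_n\psi_i^n-\sum_{i\ge1}H(\lambda_i)\xi_i\psi_i\Bigr\|_\infty^q\to0.\tag{22}$$

We may take $q$ so large that $\vartheta=(s-m')/4-m'/(2q)>0$. Each fixed term converges by (21). It remains to bound the tails $i>l$ of both series.

*Frequencies up to $\Lambda_n$.* For $1\le\Lambda\le\Lambda_n$, let $f$ be the part of the discrete tail with $\lambda_i^n\in(\Lambda/2,\Lambda]$. By (19), each value of $(\Delta_n/\Lambda)^jf$ is a centered Gaussian variable with variance at most $C\Lambda^{(m'-s)/2}$. So (18) gives

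$$\bigl(\mathbb E\|f\|_\infty^q\bigr)^{1/q}\le C_q\Lambda^{-\vartheta}.$$

Sum over $\Lambda=\Lambda_n,\Lambda_n/2,\dots$ with $\Lambda\ge\lambda^n_{l+1}$. For large $l$ and then large $n$, the total is at most $C_q\lambda_{l+1}^{-\vartheta}$.

*Frequencies above $\Lambda_n$.* We have $\sum_i\psi_i^n(x)^2=\#\mathcal C_n\le n$. This part of the series therefore has variance at most $Cn\varepsilon^s$ at each vertex. Its supremum has $L^q$ norm at most $C_q(n\varepsilon^s\log n)^{1/2}$, which suffices if $n\varepsilon^s\log n\to0$.

Otherwise, pass to a subsequence on which $n\varepsilon^s\log n$ is bounded below. Since $s>m$, large $n$ in this subsequence are dense, and (3) gives $k_n\varepsilon^m\to0$. Put $r=ck_n^{-1/m}\gg\varepsilon$, and choose $k_n$ points $o_i$ that are $4r$-separated. By Lemma 9(6), the functions $(1-d_{\mathcal M}(\cdot,o_i)/r)_+$ have squared norm at least $cr^m$ and energy at most $Cr^{m-2}$. No edge joins their supports. Hence $\lambda^n_{k_n}\le Ck_n^{2/m}=o(\varepsilon^{-2})$, and the series contains no frequency above $\Lambda_n$.

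*The continuum tail.* Choose $0<\sigma<(s-m)/2$ and $q>m/\sigma$. We use the Sobolev embedding $\|f\|_\infty\le C\|(I-\Delta_{\mathcal M})^{\sigma/2}f\|_{L^q}$, and the local Weyl bound $\sum_{\lambda_i\le\Lambda}\psi_i(x)^2\le C\Lambda^{m/2}$ for $\Lambda\ge1$. The supremum of the tail has $L^q$ norm at most

$$C_q\sup_x\Bigl(\sum_{i>l}(1+\lambda_i)^{\sigma-s/2}\psi_i(x)^2\Bigr)^{1/2},$$

which tends to zero as $l\to\infty$. In particular, the continuum series converges in $C(\mathcal M)$.

Letting $n\to\infty$ and then $l\to\infty$ proves (22).

**Step 4: the posteriors.** Apply (22) with $H(\lambda)=(\alpha+\lambda)^{-s/4}$ and with $H(\lambda)=(\alpha+\lambda)^{-s/4}e^{-t\lambda}$. Both $\|\mathcal I_nU_n-U\|_\infty$ and $\|\mathcal I_n\mathcal F_nU_n-\mathcal FU\|_\infty$ tend to zero in every $L^q$. Hence $\mathcal G_nU_n\to\mathcal GU$ in probability. For local averages, this also uses Lemma 10.

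These Gaussian vectors have bounded covariances. By the lower bound on $\phi^y$, the variables $e^{-\phi^y(\mathcal G_nU_n)}$ are bounded in every $L^q$. By continuity of $\phi^y$,

$$Z_n:=\frac{e^{-\phi^y(\mathcal G_nU_n)}}{\mathbb Ee^{-\phi^y(\mathcal G_nU_n)}}\ \longrightarrow\ Z:=\frac{e^{-\phi^y(\mathcal GU)}}{\mathbb Ee^{-\phi^y(\mathcal GU)}}\qquad\text{in every }L^q .$$

The measure $\mathcal I_{n\sharp}\mu_n$ is the law of $\mathcal I_nU_n$ under $Z_n\,d\mathbb P$, and $\mu$ is the law of $U$ under $Z\,d\mathbb P$. Couple them by using the same $\xi$ on the common part $\min(Z_n,Z)\,d\mathbb P$, and any coupling of the remainders. Then

$$W_q(\mathcal I_{n\sharp}\mu_n,\mu)^q\le\mathbb E\bigl[Z\|\mathcal I_nU_n-U\|_\infty^q\bigr]+2^q\,\mathbb E\bigl[|Z_n-Z|\,(\|U_n\|_\infty^q+\|U\|_\infty^q)\bigr].$$

Both terms tend to zero by Cauchy–Schwarz. ∎

## Appendix E. Proof of Theorem 6

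We first show that the maximal diameter of a component tends to zero almost surely. Increasing $\varepsilon$ only enlarges components, so we may assume $n\varepsilon^m=\rho'\in(0,\rho_c)$. Choose $\eta>0$ with $\rho''=(1+\eta)^{m+1}\rho'<\rho_c$.

For small fixed $r$, use normal coordinates on $B(z,2r)$. The volume density is at most $1+\eta$, and coordinate distances are at most $1+\eta$ times ambient distances. After dividing lengths by $(1+\eta)\varepsilon$, the Poissonized graph in this ball can be coupled as a subgraph of $G(\rho'')$.

By (P2), a path leads from $V_z$ out of $B(z,r)$ with probability at most $Ce^{-cr/\varepsilon}$. A union bound over $\mathcal N$ shows that w.o.p. all components have diameter at most $2r$. Since $r$ is arbitrary, $\operatorname{diam}\mathcal C_n\to0$ almost surely.

Now let $u\in C(\mathcal M)$ and $v:\mathcal C_n\to\mathbb R$. If $x'$ is the vertex of $\mathcal C_n$ nearest to $x$, then $\mathcal I_nv(x)=\mathcal I_nv(x')$. Hence $|u(x)-u(x')|\le2\|\mathcal I_nv-u\|_\infty$, and

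$$\max_{\mathcal M}u-\min_{\mathcal M}u\le4\|\mathcal I_nv-u\|_\infty+\Bigl(\max_{\mathcal C_n}u-\min_{\mathcal C_n}u\Bigr).$$

Integrate against any coupling of $\nu$ and $\mu$. The integral of the last term does not depend on $\nu$, and it tends to zero by dominated convergence. This gives the stated bound. The bound is positive because $\mu$ is equivalent to $\pi$, whose draws are almost surely nonconstant. ∎
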